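# Pointwise convergence and jump estimates for the regularization path of sparse elliptic control problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Elliptic optimal control problems with $L^1$ control cost, box constraints and a Tikhonov parameter $\alpha$ are studied in dimension at most three, for Lipschitz leading coefficients and control bounds in $H^1\cap L^\infty$. For every desired state in $L^2$, the regularized controls are shown to converge almost everywhere as $\alpha\to0$. No source condition and no assumption on the level sets of the adjoint state is needed. The mean number of jumps of size $\lambda$ that the control makes at a point along the whole path is $O(\lambda^{-2})$, uniformly in the desired state and the sparsity parameter. This bound holds on interior subdomains, and globally if the state equation is $H^2$-regular. On convex polyhedral domains it extends to the variational discretization on quasi-uniform meshes for $\alpha\ge h^4$. Examples show that the exponent is sharp, and that pointwise convergence can fail for general compact control-to-state maps.

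**Mathematics Subject Classification.** 49K20, 49N45, 42B25, 60G42, 65N30.

**Keywords and phrases.** Sparsity, regularization path, almost everywhere convergence, jump inequality, quasi-interpolation.

## 1. Introduction

We consider the problem **(P)** of minimizing

$$J_\alpha(u)=\frac12\|y-y_d\|_{L^2(\Omega)}^2+\beta\|u\|_{L^1(\Omega)}+\frac\alpha2\|u\|_{L^2(\Omega)}^2\tag{1.1}$$

subject to

$$Ay=u,\qquad y|_{\partial\Omega}=0,\qquad u_a\le u\le u_b\quad\text{a.e. in }\Omega.\tag{1.2}$$

The domain $\Omega$ has dimension $n\le3$, the operator $A$ is elliptic of second order with Lipschitz leading coefficients, and the bounds belong to $H^1\cap L^\infty$. For $\alpha,\beta\ge0$ there is a unique solution $u_\alpha$, with state $y_\alpha$ and adjoint state $p_\alpha$. Stadler [15] proposed to read the support of the solution as the place where actuators should be put.

In computations, the problem with $\alpha=0$ is replaced by one with $\alpha>0$. G. and D. Wachsmuth [19] estimated the resulting error in $L^2$ under the regularity assumption

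$$\big|\{\,||p_0|-\beta|\le\varepsilon\,\}\big|\le C_p\,\varepsilon\qquad\text{for all }\varepsilon>0.\tag{1.3}$$

Their method was to differentiate the path $\alpha\mapsto u_\alpha$ and to bound the length of the curve of states.

Actuators are placed point by point, so we ask what this path looks like at a fixed point $x$. Does $u_\alpha(x)$ converge? How often can it move between "off" and "on" while $\alpha$ decreases? Where $|p_0(x)|\ne\beta$, convergence is immediate from the optimality conditions. But without (1.3) the set $\{|p_0|=\beta\}$ may have positive measure, and there convergence in $L^2$ only yields convergent subsequences.

We answer both questions for arbitrary $y_d\in L^2(\Omega)$. First, we construct explicit functions $\tilde u^k$. Roughly speaking, $\tilde u^k$ is obtained by averaging $u_0$ over distances $2^{-k}$ inside the set in (1.3) with $\varepsilon\sim16^{-k}$, and leaving it unchanged elsewhere. Theorem 3.6 states that

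$$\int_\omega\ \sum_{k\ge0}\ \sup_{16^{-k-1}\le\alpha\le16^{-k}}|u_\alpha-\tilde u^k|^2\,dx\le C.$$

Here $\omega$ is any interior subdomain, and $\omega=\Omega$ is allowed if the state equation is $H^2$-regular.

The averages behave like a martingale. From this we deduce in Theorem 4.2 that $u_\alpha\to u_0$ almost everywhere in $\Omega$, and that

$$\int_\omega N_\lambda\big(u_\alpha(x):\alpha\ge0\big)\,dx\le\frac C{\lambda^2},$$

where $N_\lambda$ counts the jumps larger than $\lambda$. In both estimates, $C$ is independent of $y_d$ and $\beta$. It follows that $\alpha\mapsto u_\alpha(x)$ has finite $q$-variation for all $q>2$ and almost all $x$. Theorem 4.3 gives a mesh-independent version of the jump estimate.

Section 5 shows that the order $\lambda^{-2}$ is attained and that the $2$-variation can be infinite on a set of positive measure. It also shows that the path can diverge almost everywhere if the elliptic solution operator is replaced by another compact operator.

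Earlier work on the limit $\alpha\to0$ concerns convergence in norm. Strong convergence in $L^2$ is classical. For rates under source conditions and variants of (1.3), we refer to [18, 19], von Daniels [3], and Pörner and Wachsmuth [12]. We are not aware of a result on almost everywhere convergence without such conditions, or of a bound on the oscillation of the path that is uniform in the data.

Several of our tools come from harmonic analysis. Variation and jump inequalities for martingales are due to Lépingle [7], Pisier and Xu [11] and Bourgain [1]; see also [9]. The strategy of comparing a family of operators with a martingale, and of treating long and short variations separately, is taken from this theory; see Jones, Seeger and Wright [6]. Our enlargement of the measure space is in the spirit of Rota [13].

Without constraints and with $\beta=0$, one has $u_\alpha=(1+\alpha A^2)^{-1}u_0$ for attainable $y_d$, and linear maximal theorems as in Stein [16] are available. Linear proofs of almost everywhere convergence combine a maximal inequality with convergence on a dense subspace, as in [10] for spline projections. This does not apply to **(P)**. The path depends nonlinearly on the data, the optimality system is of fourth order and has no maximum principle, and the averaging takes place on sets that may be arbitrarily thin. To handle thin sets we use the local bandwidth that Silverman [14] found for smoothing splines.

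### Notations and assumptions

Let $\Omega\subset\mathbb R^n$, $n\le3$, be a bounded Lipschitz domain. Let $Ay=-\operatorname{div}(a\nabla y)+c_0y$ be coercive on $H^1_0(\Omega)$, with a symmetric, uniformly elliptic, Lipschitz continuous matrix $a$ and $c_0\in L^\infty(\Omega)$. The solution operator $\mathcal S$ is compact, injective and self-adjoint on $L^2(\Omega)$. It maps $L^2(\Omega)$ continuously into the bounded continuous functions on $\Omega$.

We fix a Lipschitz subdomain $\omega\subset\Omega$ such that

$$\|\mathcal Sf\|_{H^2(\omega)}\le c_\omega\|f\|_{L^2(\Omega)}\qquad\text{for all }f\in L^2(\Omega).\tag{1.4}$$

This holds whenever $\bar\omega\subset\Omega$. It holds for $\omega=\Omega$ if $\Omega$ is convex or of class $C^{1,1}$, see [4].

The data satisfy $y_d\in L^2(\Omega)$, $\beta\ge0$, and $u_a,u_b\in H^1(\Omega)\cap L^\infty(\Omega)$ with $u_a\le0\le u_b$. Let $M>0$ be an upper bound for $\|u_a\|_{L^\infty}$, $\|u_b\|_{L^\infty}$, $\|\nabla u_a\|_{L^2}$ and $\|\nabla u_b\|_{L^2}$. Dividing $y_d,\beta,u_a,u_b$ by $M$ divides the solution by $M$. We therefore take $M=1$ in the lemmas and proofs of Sections 2–4.

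Constants $C$ depend only on $\Omega$, $\omega$ and $A$. We write $\|\cdot\|$ for the norm of $L^2(\Omega)$ and $t^\pm=\max(\pm t,0)$.

Let $f$ be a real function on a subset of $\mathbb R$. Consider finite families of *non-overlapping pairs* $s_1<t_1\le s_2<t_2\le\cdots$ in its domain. We define $N_\lambda(f)$ as the supremum of the number of pairs with $|f(t_l)-f(s_l)|>\lambda$, and $V_q(f)^q$ as the supremum of $\sum_l|f(t_l)-f(s_l)|^q$.

## 2. Optimality conditions and summability along the path

Let $p_\alpha=\mathcal S(y_d-y_\alpha)$. For $\alpha>0$ the optimality conditions [19, Lemma 2.2 and (A.4)] read

$$u_\alpha^+=\min\Big(u_b,\frac{(p_\alpha-\beta)^+}\alpha\Big),\qquad u_\alpha^-=\min\Big(-u_a,\frac{(p_\alpha+\beta)^-}\alpha\Big).\tag{2.1}$$

For $\alpha=0$, an admissible control is optimal if and only if

$$u_0^+=\begin{cases}u_b&\text{where }p_0>\beta,\\0&\text{where }p_0<\beta,\end{cases}\qquad u_0^-=\begin{cases}-u_a&\text{where }p_0<-\beta,\\0&\text{where }p_0>-\beta.\end{cases}\tag{2.2}$$

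We also use [19, Lemma 3.1], whose proof applies to any bounded linear solution operator:

$$\|y_{\alpha'}-y_\alpha\|^2+\alpha\|u_{\alpha'}-u_\alpha\|^2\le(\alpha'-\alpha)(u_{\alpha'},u_\alpha-u_{\alpha'})\qquad(\alpha>0,\ \alpha'\ge0).\tag{2.3}$$

Thus $\alpha\mapsto u_\alpha$ is locally Lipschitz from $(0,\infty)$ to $L^2(\Omega)$, and $\alpha\mapsto p_\alpha$ is locally Lipschitz in the supremum norm.

Fix representatives of $u_a$ and $u_b$. Then (2.1) defines $u_\alpha(x)$ for all $x$, as a locally Lipschitz function of $\alpha>0$. All pointwise statements refer to this version. Its derivative $\dot u_\alpha(x)$ agrees almost everywhere with the derivative in $L^2(\Omega)$.

For $k\ge0$ put $\alpha_k=16^{-k}$, and write $u^k,y^k,p^k$ for the solution at $\alpha=\alpha_k$. We first bound the variation between these parameter values.

**Lemma 2.1.** *Let $s_k(x)=\int_{\alpha_{k+1}}^{\alpha_k}|\dot u_\alpha(x)|\,d\alpha$ for $k\ge0$ and $s_{-1}(x)=\int_1^\infty|\dot u_\alpha(x)|\,d\alpha$. Then $\sum_{k\ge-1}\|s_k\|^2\le C$.*

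*Proof.* Dividing (2.3) by $(\alpha'-\alpha)^2$ and letting $\alpha'\to\alpha$ gives

$$\alpha\|\dot u_\alpha\|^2\le-(u_\alpha,\dot u_\alpha)=-\frac12\frac d{d\alpha}\|u_\alpha\|^2$$

for almost all $\alpha$. Hence $\int_0^\infty\alpha\|\dot u_\alpha\|^2d\alpha\le|\Omega|/2$, and the Cauchy–Schwarz inequality bounds the sum over $k\ge0$.

The same inequality gives $\|\dot p_\alpha\|\le C\|\dot u_\alpha\|\le C/\alpha$. By (2.1), almost everywhere either $\dot u_\alpha=0$ or $\alpha\dot u_\alpha=\dot p_\alpha-u_\alpha$. In both cases $\partial_\alpha|u_\alpha|\le|\dot p_\alpha|/\alpha$. The functions $u_\alpha(x)$ and $|u_\alpha(x)|$ have the same total variation, and the latter takes values in $[0,1]$. Therefore

$$s_{-1}\le1+2\int_1^\infty|\dot p_\alpha|\,\frac{d\alpha}\alpha,$$

which is bounded in $L^2(\Omega)$. □

**Lemma 2.2.** *The numbers $\gamma_k=(J_0(u^k)-J_0(u_0))/\alpha_k$ satisfy $\sum_k\gamma_k\le\|u_0\|^2$ and*

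$$\alpha_k\gamma_k=\frac12\|y^k-y_0\|^2+\sum_\pm\int_\Omega|p_0\mp\beta|\,\big|(u^k)^\pm-u_0^\pm\big|\,dx.\tag{2.4}$$

*Proof.* Expanding the square, we find

$$J_0(u^k)-J_0(u_0)=\frac12\|y^k-y_0\|^2+\sum_\pm\int_\Omega(\beta\mp p_0)\big((u^k)^\pm-u_0^\pm\big)\,dx.$$

Both integrands are non-negative by (2.2), which proves (2.4).

Put $b_k=\gamma_k/16+\|u^k\|^2/2$. The inequality $J_{\alpha_k}(u^k)\le J_{\alpha_k}(u^{k+1})$ means that $\frac{15}{16}\gamma_k\le b_{k+1}-b_k$. The inequality $J_{\alpha_k}(u^k)\le J_{\alpha_k}(u_0)$ gives $0\le b_k\le\|u_0\|^2/2$. Summation over $k$ finishes the proof. □

By (2.4), a deviation from $u_0$ is expensive except on the sets

$$E_k^\pm=\{x\in\Omega:\ |p_0(x)\mp\beta|\le M\alpha_k\}.$$

This suggests the intervals

$$K_k(x)=\begin{cases}[u_a(x),u_b(x)]&x\in E_k^+\cap E_k^-,\\ [0,u_b(x)]&x\in E_k^+\setminus E_k^-,\\ [u_a(x),0]&x\in E_k^-\setminus E_k^+,\\ \{u_0(x)\}&\text{otherwise},\end{cases}$$

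where $u_0$ is extended by zero outside $\Omega$. On $E_k^+\setminus E_k^-$ we have $p_0>0$, hence $u_0\ge0$. Likewise $u_0\le0$ on $E_k^-\setminus E_k^+$. It follows that

$$u_0(x)\in K_{k+1}(x)\subset K_k(x).$$

Let $P_k(x,t)$ be the projection of $t\in\mathbb R$ onto $K_k(x)$. We usually omit the argument $x$. Then

$$P_k(t)^+=\min(t^+,u_b)\ \text{ on }E_k^+,\qquad P_k(t)^+=u_0^+\ \text{ elsewhere},\tag{2.5}$$

and similarly for the negative part. Define

$$v^k=\frac{p^k-p_0}{\alpha_k},\qquad r^k=u^k-P_k(v^k),\qquad e^k=\alpha_k|\nabla^2v^k|^2+\frac{|\mathcal S(u^k-u_0)|^2}{\alpha_k}+|r^k|.$$

**Lemma 2.3.** *We have $\sum_k\int_\omega e^k\,dx\le C$.*

*Proof.* Since $v^k=\mathcal S(y_0-y^k)/\alpha_k$, the first two terms of $e^k$ have integral at most $C\gamma_k$ by (1.4) and (2.4).

On $E_k^+$, formulas (2.1) and (2.5) give $|(u^k)^+-P_k(v^k)^+|\le|p_0-\beta|/\alpha_k$. At each point $x$, the sum of these bounds over all $k$ with $x\in E_k^+$ is at most $16/15$. Outside $E_k^+$ we have $|p_0-\beta|>\alpha_k$, so the integral of $|(u^k)^+-u_0^+|$ over this set is at most $\gamma_k$. The negative parts are handled in the same way, and Lemma 2.2 gives the claim. □

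## 3. Comparison with constrained local averages

### 3.1. Construction of the averages

Let $B$ be the quadratic B-spline with knots $0,1,2,3$. For $j\ge0$ and $i\in\mathbb Z^n$ set

$$\phi_{j,i}(x)=\prod_{\nu=1}^nB(2^jx_\nu-i_\nu),\qquad Q_{j,i}=\operatorname{supp}\phi_{j,i}=2^{-j}(i+[0,3]^n).$$

For each $j$ these functions form a non-negative partition of unity. They belong to $W^{2,\infty}$ and have integral $2^{-jn}$. They satisfy

$$\phi_{j-1,l}=\sum_iw_{i-2l}\,\phi_{j,i},\qquad\sum_lw_{i-2l}=1,\qquad\sum_iw_{i-2l}=2^n,\tag{3.1}$$

where $w_i=4^{-n}\prod_\nu\binom3{i_\nu}$ for $i\in\{0,1,2,3\}^n$ and $w_i=0$ otherwise.

If $w_{i-2l}>0$, we call $l$ a *parent* of $i$ and $i$ a *child* of $l$. Distances between indices are measured in the maximum norm. Two indices at distance one always have a common parent.

For each $k,j,i$ choose $c^k_{j,i}\in[-M,M]$ with

$$\int\phi_{j,i}\,\big(P_k(c^k_{j,i})-u_0\big)\,dx=0.\tag{3.2}$$

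Such a number exists by the intermediate value theorem. We define

$$\tilde u^k=\sum_i\phi_{k,i}\,P_k(c^k_{k,i}).$$

By monotonicity of $P_k$, this function does not depend on the choice made in (3.2).

The construction is a constrained form of the quasi-interpolation used in [2, 19], on a grid of width $\alpha_k^{1/4}$. Suppose for instance that the bounds are constant and that $Q_{k,i}$ meets $E_k^+$ in positive measure but does not meet $E_k^-$. Then one can take for $c^k_{k,i}$ the mean of $u_0$ over $E_k^+$ with weight $\phi_{k,i}$.

Since the supports overlap, they do not define a filtration of $\Omega$. We obtain one by enlarging the space. Let $\Omega_0$ be a cube containing $\Omega+[-3,3]^n$, and let $X$ be the set of sequences $(x,I_0,I_1,\dots)$ with $x\in\Omega_0$ and $I_j\in\mathbb Z^n$. By (3.1) and Kolmogorov's extension theorem there is a measure $\mu$ on $X$ with

$$\mu(x\in G,\ I_0=i_0,\dots,I_j=i_j)=\prod_{s=1}^jw_{i_s-2i_{s-1}}\int_G\phi_{j,i_j}\,dx.$$

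Its total mass is $|\Omega_0|$. Summation over the earlier indices gives

$$\begin{aligned}\int_Xf(x,I_j)\,d\mu&=\sum_i\int_{\Omega_0}\phi_{j,i}f(x,i)\,dx,\\ \int_{\{I_{j-1}=l\}}f(x,I_j)\,d\mu&=\sum_iw_{i-2l}\int_{\Omega_0}\phi_{j,i}f(x,i)\,dx.\end{aligned}\tag{3.3}$$

Let $\mathcal F_j$ be the $\sigma$-algebra generated by $I_0,\dots,I_j$. Given $\mathcal F_j$, the point $x$ has a density proportional to $\phi_{j,I_j}$. Hence, by (3.2), the functions

$$Z_{j,k}=P_k(x,c^k_{j,I_j})$$

satisfy $\mathbb E[Z_{j,k}-u_0\mid\mathcal F_j]=0$.

If $\beta=0$ and the bounds are constant, then $Z_{k,k}$ is a martingale for the $\sigma$-algebras generated by $\mathcal F_k$ and the measurable subsets of $\Omega_0\setminus E_k^+$. In general, the next lemma takes the place of the martingale property. For convex $F\in C^1(\mathbb R)$ write

$$D_F(t,s)=F(t)-F(s)-F'(s)(t-s)\ge0.$$

**Lemma 3.1.** *Let $G\in\mathcal F_j$. Suppose that $Z\in K_k(x)$ and $\mathbb E[Z-u_0\mid\mathcal F_j]=0$ on $G$. Then*

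$$\int_GD_F(Z,Z_{j,k})\,d\mu\le\int_G\big(F(Z)-F(Z_{j,k})\big)\,d\mu.$$

*In particular, this holds for $Z=u_0$ and for $Z=Z_{j',k'}$ with $j'\ge j$, $k'\ge k$.*

*Proof.* Put $c=c^k_{j,I_j}$. The projection satisfies $(Z_{j,k}-c)(Z-Z_{j,k})\ge0$. Since $F'$ is non-decreasing, this gives

$$F'(Z_{j,k})(Z-Z_{j,k})\ge F'(c)(Z-Z_{j,k}).$$

The right-hand side has integral zero over $G$, because $c$ is $\mathcal F_j$-measurable. □

### 3.2. Choice of the length scale

We want to compare $P_k(v^k)$ with $Z_{k,k}$. The substitution $(y_d,u_a,u_b)\mapsto(-y_d,-u_b,-u_a)$ shows that it suffices to compare their positive parts.

Where $E_k^+$ has relative density $\vartheta$, one expects smoothing over the distance $(\alpha_k/\vartheta)^{1/4}$, *cf.* [14]. To locate this scale, put

$$\kappa_{j,k}=\alpha_k2^{(4-n)j},\qquad\theta^k_{j,i}=\frac1{\kappa_{j,k}}\int_{E_k^+}\phi_{j,i}\,dx\qquad(0\le j\le k).$$

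Then $\theta^k_{k,i}\le1$, and

$$\mathbb E[\chi_{E_k^+}\mid\mathcal F_j]=16^{j-k}\,\theta^k_{j,I_j},\qquad\theta^k_{j-1,l}=16\sum_i2^{-n}w_{i-2l}\,\theta^k_{j,i}.\tag{3.4}$$

The first lemma says that a change of scale costs little where the density is small.

**Lemma 3.2.** *For integers $m\ge d\ge0$,*

$$\sum_{j\ge0}\int_{\{\theta^{j+m}_{j,I_j}\le32\}}\big|Z^+_{j+d,j+m}-Z^+_{j,j+m}\big|^2\,d\mu\le C\,d\,16^{-m}.$$

*Proof.* Take $F(t)=(t^+)^2$, for which $D_F(t,s)\ge(t^+-s^+)^2$. Let $G_s\in\mathcal F_s$ be the set where $\theta^{j+m}_{j,I_j}\le32$ holds for the first time at $j=s$. For $j\ge s$ put $g_j=\int_{G_s}F(Z_{j,j+m})\,d\mu$.

By Lemma 3.1, the numbers $g_j$ are non-decreasing and bounded by $\int_{G_s}F(u_0)\,d\mu$. Two more applications of that lemma give

$$\int_{G_s}\big|Z^+_{j+d,j+m}-Z^+_{j,j+m}\big|^2d\mu\le\int_{G_s}F(Z_{j+d,j+m})\,d\mu-g_j\le g_{j+d}-g_j.$$

By (2.5) and (3.4), the sum over $j\ge s$ is therefore at most

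$$d\int_{G_s}\big(F(u_0)-F(Z_{s,s+m})\big)\,d\mu\le d\int_{G_s}\chi_{E^+_{s+m}}\,d\mu\le32\,d\,16^{-m}\mu(G_s).$$

The sets $G_s$ are disjoint, so summation over $s$ proves the claim. □

We call a triple $(k,j,i)$ with $0\le j\le k$ *critical* if $\theta^k_{j,i}\le1$ and, unless $j=0$, some parent $l$ of $i$ satisfies $\theta^k_{j-1,l}>1$. A critical triple is *regular* if

- $j\ge1$,
- the cube $Q^*_{j,i}=2^{-j}(i+[-4,7]^n)$ is contained in $\omega$,
- $1/32\le\theta^k_{j,i'}\le2$ whenever $|i'-i|\le15$.

The other critical triples are called *irregular*.

**Lemma 3.3.** *The sum of $\int_{\omega\cap E_k^+}\phi_{j,i}\,dx$ over all irregular triples is at most $C$.*

*Proof.* Fix $m=k-j$. Each term is at most $\kappa_{j,k}=16^{-m}2^{-jn}$. It suffices to bound, uniformly in $m$, the sum of $2^{-jn}$ over the irregular triples $(j+m,j,i)$ for which $Q_{j,i}$ meets $\omega$.

At most $C$ of them have $j=0$. For each $j$, at most $C2^{j(n-1)}$ cubes $Q^*_{j,i}$ meet $\partial\omega$. Both groups give a bounded sum. It remains to treat the triples that violate only the last condition.

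Put $\zeta_{j,i}=(2-\theta^{j+m}_{j,i})^+$ and consider the variances

$$W_{j,l}=\sum_i2^{-n}w_{i-2l}\,\zeta_{j,i}^2-\Big(\sum_i2^{-n}w_{i-2l}\,\zeta_{j,i}\Big)^2.$$

For a triple of the remaining kind we have $\theta^k_{j,i}\le1$. By (3.4), some index within distance $3$ of $i$ has $\theta^k_{j,\cdot}>1/16$. Some index within distance $15$ has $\theta^k_{j,\cdot}\notin[1/32,2]$. Thus $\zeta_{j,\cdot}$ oscillates by at least $1/32$ within distance $15$ of $i$.

Consequently, two adjacent indices in this range have values that differ by at least $1/960$. A common parent $l$ then has $W_{j,l}\ge1/C$. Each $l$ arises from at most $C$ indices $i$, so it is enough to bound $\sum_{j,l}2^{-jn}W_{j,l}$.

The sets $E_k^+$ decrease. Hence (3.1) gives

$$\theta^{j-1+m}_{j-1,l}\ge\sum_i2^{-n}w_{i-2l}\,\theta^{j+m}_{j,i}.$$

Since $t\mapsto(2-t)^+$ is convex and non-increasing, $\zeta_{j-1,l}\le\sum_i2^{-n}w_{i-2l}\zeta_{j,i}$. With $H_j=2^{-jn}\sum_i(4-\zeta_{j,i}^2)\ge0$ we obtain

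$$2^{-(j-1)n}\sum_lW_{j,l}\le H_{j-1}-H_j.$$

The sum over $j\ge1$ is at most $H_0$. Finally $H_0\le C$, because only indices with $Q_{0,i}\cap\Omega\ne\emptyset$ contribute. □

**Lemma 3.4.** *For a regular triple, $|E_k^+\cap Q^*_{j,i}|\le C\kappa_{j,k}$. For fixed $k$, each point belongs to at most $C$ cubes $Q^*_{j,i}$ of regular triples $(k,j,i)$.*

*Proof.* The functions $\phi_{j,i'}$ with $|i'-i|\le15$ sum to one on $\hat Q=2^{-j}(i+[-11,14]^n)$. Hence $|E_k^+\cap\hat Q|\le C\kappa_{j,k}$, which implies the first claim.

Let $(k,j',i')$ be another regular triple with $j'\ge j$ whose cube $Q^*_{j',i'}$ meets $Q^*_{j,i}$. Then $Q_{j',i'}\subset\hat Q$, so $\kappa_{j',k}/32\le C\kappa_{j,k}$. As $n<4$, this bounds $j'-j$. For each fixed $j$, the cubes $Q^*_{j,i}$ have bounded overlap. □

### 3.3. Estimation on regular cubes

On a regular cube, $v^k$ is close to an affine function, but we have no bound on its slope. We get around this by testing the state equation on two neighboring cubes, one uphill and one downhill. Write

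$$\eta^k_{j,l}=\int_{\{I_{j-1}=l\}}\big|Z^+_{j,k}-Z^+_{j-1,k}\big|^2\,d\mu.$$

**Lemma 3.5.** *Let $(k,j,i)$ be regular, and let $b$ be the mean of $u_b$ over $Q^*=Q^*_{j,i}$. Then*

$$\int\phi_{j,i}\big|P_k(v^k)^+-P_k(c^k_{j,i})^+\big|^2dx\le C\Big(\int_{Q^*}e^k\,dx+\int_{E_k^+\cap Q^*}|u_b-b|^2dx+\sum_l\eta^k_{j,l}\Big),\tag{3.5}$$

*where the sum runs over all $l$ with $|i-2l|\le6$ and $\theta^k_{j-1,l}\le32$.*

*Proof.* Denote the three terms in the bracket by $\mathcal E$, $\rho$ and $\eta$. Abbreviate $\kappa=\kappa_{j,k}$, $v=v^k$ and $c_{i'}=c^k_{j,i'}$, and set $\pi(t)=\min(t^+,b)$. By (2.5),

$$|P_k(t)^+-\pi(t)|\le|u_b-b|\quad\text{on }E_k^+\text{ for all }t\in\mathbb R.\tag{3.6}$$

*Step 1: Choice of the neighbors.* Let $Q'=2^{-j}(i+[-3,6]^n)$. Since $n\le3$, the Sobolev embedding and the Bramble–Hilbert lemma provide an affine function $g$ such that

$$\delta:=\|v-g\|_{L^\infty(Q')}\le C2^{-j(2-n/2)}\|\nabla^2v\|_{L^2(Q')}.$$

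Hence

$$\kappa\,\delta^2\le C\mathcal E.\tag{3.7}$$

Choose $\sigma\in\{-1,1\}^n$ with $\sigma_\nu\partial_\nu g\ge0$ for all $\nu$, and put $i_\pm=i\pm3\sigma$. The cubes $Q_{j,i_\pm}$ lie in $Q'$. All values of $g$ on $Q_{j,i_+}$ are at least as large as its values on $Q_{j,i}$, and the reverse holds on $Q_{j,i_-}$. Therefore

$$v\ge t_+:=\max_{Q_{j,i}}v-2\delta\ \text{ on }Q_{j,i_+},\qquad v\le t_-:=\min_{Q_{j,i}}v+2\delta\ \text{ on }Q_{j,i_-}.$$

*Step 2: Testing the state equation.* The functions $\phi=\phi_{j,i_\pm}$ have compact support in $\Omega$ and satisfy $\|A\phi\|^2\le C2^{(4-n)j}=C\kappa/\alpha_k$. Thus

$$\Big|\int\phi\,(u^k-u_0)\,dx\Big|=\Big|\int A\phi\ \mathcal S(u^k-u_0)\,dx\Big|\le C(\kappa\mathcal E)^{1/2}.\tag{3.8}$$

Put $d_+=(\pi(t_+)-\pi(c_{i_+}))^+\le1$, and suppose that $d_+>0$. Then $t_+>c_{i_+}$. By monotonicity of $P_k$ and (3.6), on $Q_{j,i_+}$ we have

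$$P_k(v)-P_k(c_{i_+})\ge P_k(t_+)^+-P_k(c_{i_+})^+\ge\chi_{E_k^+}\big(d_+-2|u_b-b|\big).$$

Multiply by $\phi=\phi_{j,i_+}$ and integrate. By (3.2), the left-hand side gives $\int\phi\,(u^k-u_0-r^k)\,dx$. Since $\kappa/32\le\int_{E_k^+}\phi\,dx\le2\kappa$, we obtain

$$\kappa\,d_+\le C\big((\kappa\mathcal E)^{1/2}+\mathcal E+(\kappa\rho)^{1/2}\big).$$

Multiplication by $d_+\le1$ and Young's inequality yield $\kappa d_+^2\le C(\mathcal E+\rho)$. With the inequalities reversed, the same argument gives this bound for $d_-=(\pi(c_{i_-})-\pi(t_-))^+$. By the definition of $t_\pm$,

$$\pi(c_{i_-})-d_--2\delta\le\pi(v)\le\pi(c_{i_+})+d_++2\delta\quad\text{on }Q_{j,i}.\tag{3.9}$$

*Step 3: Return to the central cube.* Two consecutive members of the chain $i+s\sigma$, $s=-3,\dots,3$, have a common parent $l$. All children of $l$ lie within distance $6$ of $i$. Hence $|i-2l|\le6$, and $\theta^k_{j-1,l}\le32$ by (3.4).

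Let $i'$ be either of the two members. From (3.3), (3.6), $w_{i'-2l}\ge4^{-n}$ and $\theta^k_{j,i'}\ge1/32$ we get

$$\kappa\,|\pi(c_{i'})-\pi(c^k_{j-1,l})|^2\le C(\eta^k_{j,l}+\rho).$$

It follows that $\kappa|\pi(c_{i_\pm})-\pi(c_i)|^2\le C(\eta+\rho)$. Together with (3.7) and (3.9), this shows

$$\kappa\,|\pi(v)-\pi(c_i)|^2\le C(\mathcal E+\rho+\eta)\quad\text{on }Q_{j,i}.$$

The integrand on the left of (3.5) vanishes outside $E_k^+$, and $\int_{E_k^+}\phi_{j,i}\,dx\le\kappa$. One more use of (3.6) gives (3.5). □

We can now prove the comparison theorem. Let $X_\omega$ be the subset of $X$ on which $x\in\omega$.

**Theorem 3.6.** *Let the assumptions of Section 1 hold, with $\omega$ satisfying (1.4). Then*

$$\sum_{k\ge0}\int_{X_\omega}|u^k-Z_{k,k}|^2\,d\mu\le CM^2\tag{3.10}$$

*and*

$$\int_\omega\ \sum_{k\ge0}\ \sup_{\alpha_{k+1}\le\alpha\le\alpha_k}|u_\alpha-\tilde u^k|^2\,dx\le CM^2.\tag{3.11}$$

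*The constant $C$ depends only on $\Omega$, $\omega$ and $A$.*

*Proof.* Since $|r^k|\le2$, Lemma 2.3 allows us to replace $u^k$ by $P_k(v^k)$ in (3.10). By symmetry we only consider positive parts.

At each point of $X$, let $j_k$ be the smallest $j\le k$ with $\theta^k_{j,I_j}\le1$. Almost everywhere on $\{j_k=j\}$, the triple $(k,j,I_j)$ is critical. Using (3.3), we find

$$\begin{aligned}\sum_k\int_{X_\omega}|P_k(v^k)^+-Z_{k,k}^+|^2d\mu\le{}&2\sum_{0\le j\le k}\int_{\{j_k=j\}}|Z^+_{k,k}-Z^+_{j,k}|^2d\mu\\&+2\sum_{(k,j,i)\text{ critical}}\int_\omega\phi_{j,i}\,|P_k(v^k)^+-P_k(c^k_{j,i})^+|^2dx.\end{aligned}$$

By Lemma 3.2 with $d=m=k-j$, the first sum is at most $C\sum_mm16^{-m}$. In the second sum, Lemma 3.3 takes care of the irregular triples. For the regular ones we add up the three terms on the right of (3.5).

The first term has a bounded sum by Lemmas 3.4 and 2.3.

For the second term, fix $j$ and $m=k-j$. The sum over $i$ is at most $C4^{-j}\|\nabla u_b\|^2$ by Poincaré's inequality, and at most $C16^{-m}$ by Lemma 3.4. It is thus bounded by the geometric mean $C2^{-j}4^{-m}$, which is summable over $j$ and $m$.

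For the third term, fix $m=k-j$. Each $\eta^k_{j,l}$ occurs for at most $C$ indices $i$. Lemma 3.2, with $d=1$ and with $m+1$ in place of $m$, bounds the sum over $j$ and $i$ by $C16^{-m}$. This proves (3.10).

By Jensen's inequality and (3.3),

$$\int_\omega|u^k-\tilde u^k|^2dx\le\int_{X_\omega}|u^k-Z_{k,k}|^2d\mu.$$

Moreover, $|u_\alpha-u^k|\le s_k$ for $\alpha\in[\alpha_{k+1},\alpha_k]$. So (3.11) follows from (3.10) and Lemma 2.1. □

## 4. Pointwise convergence and jump estimates

### 4.1. The continuous problem

We first count the jumps of $Z_k:=Z_{k,k}$. The proof adapts Doob's crossing argument.

**Lemma 4.1.** *For all $\lambda>0$ we have $\lambda^2\int_XN_\lambda(Z_k:k\ge0)\,d\mu\le C$.*

*Proof.* We may assume $\lambda\le2$. Put $\delta=\lambda/2$. Every jump larger than $\lambda$ crosses one of the intervals $[a,a+\delta]\subset[-1,1]$ with $a\in\delta\mathbb Z$. There are at most $2/\delta$ such intervals.

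Fix one of them, and define $F_a$ by $F_a''=\chi_{(a,a+\delta)}$ and $F_a(0)=F_a'(0)=0$. Write $c_k=c^k_{k,I_k}$. Let $\tau_0$ be the first $k$ with $c_k\notin(a,a+\delta)$. For $l\ge1$, let $\tau_l$ be the first $k>\tau_{l-1}$ for which $c_k$ and $c_{\tau_{l-1}}$ lie in different components of $\mathbb R\setminus(a,a+\delta)$. These are stopping times for $(\mathcal F_k)$, possibly infinite.

Let $k_x\le\infty$ be the first $k$ with $[a,a+\delta]\not\subset K_k(x)$. From $k_x$ on, the sequence $Z_k$ stays in $K_{k_x}(x)$ and cannot cross the interval. For $k<k_x$ we have

$$Z_k\le a\iff c_k\le a,\qquad Z_k\ge a+\delta\iff c_k\ge a+\delta.$$

Hence the number of non-overlapping crossings is at most $1+n_a$, where $n_a$ counts the $l\ge1$ with $\tau_l<k_x$. For each such $l$ we have $D_{F_a}(Z_{\tau_l},Z_{\tau_{l-1}})\ge\delta^2/2$.

Fix $N\in\mathbb N$. On the set $\{\tau_{l-1}\wedge N=j\}$, the function $Z=Z_{\tau_l\wedge N}$ takes values in $K_j(x)$. Splitting according to the value of $\tau_l\wedge N$ shows that $\mathbb E[Z-u_0\mid\mathcal F_j]=0$ there. Apply Lemma 3.1 with $k=j$, and sum over $j$ and $l$. The right-hand sides telescope, and $F_a\ge0$, so

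$$\sum_{l\ge1}\int_XD_{F_a}(Z_{\tau_l\wedge N},Z_{\tau_{l-1}\wedge N})\,d\mu\le\int_XF_a(Z_N)\,d\mu\le\int_\Omega F_a(u_0)\,dx.$$

Letting $N\to\infty$ gives $\delta^2\int_Xn_a\,d\mu\le2\int_\Omega F_a(u_0)\,dx$. Since $\sum_aF_a(t)\le t^2/2$, we conclude that

$$\int_XN_\lambda(Z_k:k\ge0)\,d\mu\le\frac{\|u_0\|^2}{\delta^2}+\frac{2|\Omega_0|}\delta\le\frac C{\lambda^2}.\qquad□$$

**Theorem 4.2.** *Let the assumptions of Section 1 hold. Then, for every $y_d\in L^2(\Omega)$ and $\beta\ge0$,*

$$\lim_{\alpha\to0}u_\alpha(x)=u_0(x)\quad\text{for almost all }x\in\Omega.$$

*If $\omega$ satisfies (1.4), then for all $\lambda>0$ and $q>2$,*

$$\int_\omega N_\lambda\big(u_\alpha(x):\alpha\ge0\big)\,dx\le\frac{CM^2}{\lambda^2},\qquad\int_\omega V_q\big(u_\alpha(x):\alpha\ge0\big)^q\,dx\le\frac{C(2M)^q}{1-2^{2-q}}.\tag{4.1}$$

*The constant $C$ depends only on $\Omega$, $\omega$ and $A$.*

*Proof.* Divide $(0,\infty)$ into the blocks $(1,\infty)$ and $(\alpha_{k+1},\alpha_k]$, $k\ge0$. At a point of $X_\omega$, put $g(\alpha)=Z_0$ on the first block and $g(\alpha)=Z_k$ on $(\alpha_{k+1},\alpha_k]$. Let $f(\alpha)=u_\alpha(x)-g(\alpha)$.

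Consider a family of non-overlapping pairs. The pairs inside one block contribute at most the corresponding $s_k^2$ to the sum of the squared increments of $f$. Each block contains at most two endpoints of the other pairs. Moreover, $|f|\le|u^k-Z_k|+s_k$ on $(\alpha_{k+1},\alpha_k]$, and $|f|\le|u^0-Z_0|+s_{-1}$ on $(1,\infty)$. Therefore

$$V_2(f)^2\le C\sum_{k\ge-1}s_k^2+C\sum_{k\ge0}|u^k-Z_k|^2.$$

A jump of $f+g$ larger than $\lambda$ is a jump of $f$ or of $g$ larger than $\lambda/2$. Hence

$$\lambda^2N_\lambda(u_\alpha(x):\alpha>0)\le\lambda^2N_{\lambda/2}(Z_k:k\ge0)+4V_2(f)^2.$$

The left-hand side is measurable, since it suffices to use rational $\alpha$. We integrate over $X_\omega$ and apply Lemma 4.1, Lemma 2.1 and (3.10). This gives the first estimate in (4.1) for the parameter range $\alpha>0$.

In particular, for almost all $x\in\omega$, the number $N_\lambda$ is finite for every $\lambda>0$. So $u_\alpha(x)$ has a limit $u(x)$ as $\alpha\to0$. Covering $\Omega$ by countably many interior balls, we obtain this almost everywhere in $\Omega$. Dominated convergence gives $y_\alpha\to\mathcal Su$, while (2.3) gives $y_\alpha\to y_0$. Thus $u=u_0$.

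By continuity, adding the parameter value $\alpha=0$ does not change $N_\lambda$. Finally, sorting the increments by size shows that

$$V_q^q\le\sum_{l\ge0}2^{(1-l)q}N_{2^{-l}},$$

and the second estimate follows from the first. □

For actuator placement, the theorem can be read as follows. Fix thresholds $0\le t_1<t_2$. Call a point "off" when $|u_\alpha(x)|\le t_1$ and "on" when $|u_\alpha(x)|>t_2$. Then almost every point passes between these two states finitely often along the whole path. The integral over $\omega$ of the number of passages is at most $CM^2/(t_2-t_1)^2$, whatever $y_d$ and $\beta$ are.

### 4.2. Discussion of the relation to convergence rates

Suppose that $\sum_k\|u^k-u_0\|^2<\infty$. This holds under any algebraic convergence rate, and so under (1.3) by [19, Theorem 3.7]. Then one may take $g=u_0(x)$ in the last proof. Lemma 2.1 alone now gives almost everywhere convergence and even $V_2\in L^2(\Omega)$, with a bound that depends on the constant in the rate.

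Section 3 is needed to dispense with the rate and to make the constant independent of the data. Corollary 5.2 shows that the bound on $V_2$ is lost in general.

### 4.3. Variational discretization

Let $\Omega$ be convex and polyhedral, and take $\omega=\Omega$. Let $\mathcal S_h$ be the Galerkin solution operator for continuous piecewise linear elements on a shape-regular, quasi-uniform family of simplicial meshes with $h\le1$. It satisfies

$$\|(\mathcal S-\mathcal S_h)f\|\le Ch^2\|f\|.\tag{4.2}$$

In this subsection, $C$ may also depend on the mesh constants. As in Hinze [5], we replace $\mathcal S$ by $\mathcal S_h$ in **(P)** and leave the control undiscretized. Denote the solution for $\alpha>0$ by $u_{\alpha,h}$.

**Theorem 4.3.** *Under these assumptions, for all $\lambda>0$,*

$$\int_\Omega N_\lambda\big(u_{\alpha,h}(x):\alpha\ge h^4\big)\,dx\le\frac{CM^2}{\lambda^2},$$

*with $C$ independent of $h$, $y_d$, $\beta$ and the control bounds.*

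*Proof.* Choose any discrete solution for $\alpha=0$. Define the objects of Sections 2 and 3 for the discrete problem, omitting the index $h$.

The operators $\mathcal S_h$ are self-adjoint, uniformly bounded on $L^2(\Omega)$, and map into finite-dimensional spaces of continuous functions. So (2.1)–(2.3), Lemmas 2.1 and 2.2, and the bound for $\sum_k\|r^k\|_{L^1}$ remain valid. Lemmas 3.1–3.4 and 4.1 do not involve the state equation. It remains to find a summable $e^k$ for which (3.7) and (3.8) hold. Only indices $k$ with $\alpha_k\ge h^4$ are needed.

Put $\hat v^k=\mathcal S(y_0-y^k)/\alpha_k$ and

$$e^k=\alpha_k|\nabla^2\hat v^k|^2+\frac{\alpha_k}{h^4}|v^k-\hat v^k|^2+\frac{|\mathcal S(u^k-u_0)|^2}{\alpha_k}+|r^k|.$$

By (1.4), (2.4) and (4.2), the first three terms have integral at most $C(\gamma_k+h^4/\alpha_k)$. The sum over the relevant $k$ is therefore bounded. Estimate (3.8) holds as before.

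For (3.7), approximate $\hat v^k$ by an affine function as in Lemma 3.5. Since $h\le2^{-k}\le2^{-j}$, every cell $T$ meeting $Q'$ lies in $Q^*$, and $\kappa\le\alpha_kh^{n-4}$. The function $v^k$ is affine on $T$, so the scaled Sobolev inequality gives

$$\kappa\|v^k-\hat v^k\|^2_{L^\infty(T)}\le C\alpha_k\Big(h^{-4}\|v^k-\hat v^k\|^2_{L^2(T)}+\|\nabla^2\hat v^k\|^2_{L^2(T)}\Big)\le C\int_{Q^*}e^k\,dx.$$

This proves (3.7). The proofs of (3.10) and of the jump estimate now apply to the indices with $\alpha_k\ge h^4$. □

### 4.4. Open problem: dependence on the size of the control

The right-hand side of (4.1) does not become small when $u_0$ has small support. We do not know whether $M^2$ in the jump estimate can be replaced by $\|u_0\|^2$, as is the case for martingales.

## 5. Constructed problems

### 5.1. Sharpness of the exponents

Let $\beta\ge0$, and suppose that $u_b\ge b>0$ on a closed cube $Q\subset\Omega$. Let $\epsilon_1,\epsilon_2,\dots$ be independent symmetric signs. By a *dyadic martingale* we mean a sequence

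$$Y_l=Y_{l-1}+\epsilon_l\,d_l(\epsilon_1,\dots,\epsilon_{l-1})$$

with constant $Y_0$ and arbitrary functions $d_l$. Every such martingale with values in $[0,b]$ appears along some regularization path, up to a summable error.

**Proposition 5.1.** *Let $(Y_l)$ be a dyadic martingale with values in $[0,b]$, and let $\varepsilon>0$. Then there are $y_d\in L^2(\Omega)$, parameters $a_0>a_1>\dots\to0$, and functions $f_l$ such that*

$$\sum_{l\ge0}\|u_{a_l}-f_l\|\le\varepsilon,$$

*and $(f_l)$ has the law of $(Y_l)$ under normalized Lebesgue measure on $Q$.*

*Proof.* Take $p\in C_c^\infty(\Omega)$ with $0\le p\le\beta$ and $p=\beta$ on $Q$. For $0\le f\le b\chi_Q$, let $u_\alpha[f]$ be the solution for $y_d=\mathcal Sf+Ap$. The adjoint state associated with the control $f$ is $p$, so $u_0[f]=f$ by (2.2). By Theorem 4.2, $u_\alpha[f]\to f$ in $L^2(\Omega)$.

For two such functions $f,g$, put $z=u_\alpha[f]-u_\alpha[g]$. Adding the two variational inequalities gives $\alpha\|z\|^2+\|\mathcal Sz\|^2\le(\mathcal S(f-g),\mathcal Sz)$. Hence

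$$\|u_\alpha[f]-u_\alpha[g]\|\le\alpha^{-1/2}\|\mathcal S(f-g)\|.\tag{5.1}$$

We realize $\epsilon_1,\epsilon_2,\dots$ as Rademacher functions of the first coordinate on $Q$, with increasing frequencies. Let $f_l$ be the resulting $Y_l$, extended by zero. Once $f_l$ is defined, choose $a_l<2^{-l}$ smaller than its predecessors and such that

$$\|u_{a_l}[f_l]-f_l\|\le\varepsilon2^{-l-2}.$$

As the frequency of $\epsilon_{l+1}$ grows, $f_{l+1}-f_l$ tends weakly to zero. Since $\mathcal S$ is compact, we can arrange that $\|\mathcal S(f_{l+1}-f_l)\|\le\varepsilon2^{-l-3}\sqrt{a_l}$.

The bounded martingale $(f_l)$ has a limit $f$ in $L^2(\Omega)$, and $\|\mathcal S(f-f_l)\|\le\varepsilon2^{-l-2}\sqrt{a_l}$. By (5.1), $\|u_{a_l}[f]-f_l\|\le\varepsilon2^{-l-1}$. □

**Corollary 5.2.** *In the setting of this subsection:*

(i) *For each $\lambda\in(0,b/4]$ there is $y_d$ with*
$$\int_QN_\lambda(u_\alpha(x):\alpha\ge0)\,dx\ge\frac{|Q|\,b^2}{100\,\lambda^2}.$$

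(ii) *There is $y_d$ with $V_2(u_\alpha(x):\alpha\ge0)=\infty$ for almost all $x\in Q$.*

*Proof.* (i) Let $L=\lfloor b/(4\lambda)\rfloor\ge b/(8\lambda)$. Take the simple random walk with step $b/(2L)\ge2\lambda$, started at $b/2$ and stopped at $0$ and $b$. Its expected number of steps is $L^2$.

A step gives a jump of $u_\alpha(x)$ larger than $\lambda$ unless $|u_{a_l}-f_l|\ge\lambda/2$ at one of its ends. By Chebyshev's inequality, the integral in (i) is at least $L^2|Q|-8\varepsilon^2/\lambda^2$. It remains to choose $\varepsilon$ small.

(ii) Start at $b/2$ and proceed in stages $s=1,2,\dots$. In stage $s$, run a simple random walk with step $b2^{-s-1}/L_s$ for $L_s^2$ steps. Freeze it for the rest of the stage once its displacement in that stage reaches $\pm b2^{-s-1}$. The resulting martingale stays in $[0,b]$.

By Donsker's theorem, the rescaled stage converges in law, as $L_s\to\infty$, to Brownian motion on $[0,1]$ stopped at $\pm1$. By a theorem of Lévy, Brownian motion almost surely has infinite $2$-variation on every interval, see [17]. The functional $V_2$ is lower semicontinuous under uniform convergence. So we can choose $L_s$ such that stage $s$ has $V_2>s$ with probability at least $1-2^{-s}$.

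Then $V_2(f_l(x):l\ge0)=\infty$ almost everywhere in $Q$. Since $\sum_l|u_{a_l}-f_l|$ is finite almost everywhere, the same holds for the path. □

### 5.2. Divergence for a general compact operator

The regularization analysis in [19] uses only mapping properties of $\mathcal S$. These do not suffice for Theorem 4.2. The following example rests on Menchoff's idea [8] of building divergent orthogonal series from a discrete Hilbert transform.

**Proposition 5.3.** *Let $\Omega=(0,1)$, $\beta=0$ and $-u_a=u_b=1$. There are a compact, injective, self-adjoint operator $\mathcal S$ on $L^2(\Omega)$, bounded from $L^2(\Omega)$ to $L^\infty(\Omega)$, and a function $y_d$, with the following property. The solutions of* **(P)** *with $y=\mathcal Su$ diverge almost everywhere as $\alpha\to0$.*

*Proof.* For $N$ divisible by $4$ consider the real circulant matrix

$$U^N_{pq}=\frac1N\Big(1+\cot\frac{\pi(p-q+1/2)}N\Big),\qquad0\le p,q<N.$$

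With $z=\exp(2\pi\mathrm i(p-q+1/2)/N)$, the cotangent equals $-\mathrm i\sum_{r=1}^{N-1}z^r$. So all eigenvalues of $U^N$ have modulus one, the matrix is orthogonal, and its row sums are $1$. Furthermore,

$$\sum_q|U^N_{pq}|\le C\log N,\qquad\sum_{p-N/4<q\le p}U^N_{pq}\ge\frac{\log N}C\quad\text{if }p\ge N/4.\tag{5.2}$$

Let $N_l=2^{2^l}$, $l\ge1$. Consecutive groups of binary digits of $x$ define independent, uniformly distributed variables $(\epsilon_l,\xi_l)\in\{\pm1\}\times\{0,\dots,N_l-1\}$. The functions

$$\psi_{l,q}=N_l^{1/2}\,\epsilon_l\,U^{N_l}_{\xi_lq}$$

are orthonormal. Consider the series $\sum_{l,q}c\,2^{-l}N_l^{-1/2}\psi_{l,q}$ in lexicographic order. Let $\Sigma_r$ be its partial sums and $f$ its limit in $L^2$.

The complete $l$-th block sums to $c2^{-l}\epsilon_l$. By the first bound in (5.2), $|\Sigma_r|\le1$ for all $r$ if $c>0$ is small. By the second bound, the partial sums oscillate by a fixed positive amount within block $l$ whenever $\xi_l\ge N_l/4$. For almost every $x$ this happens infinitely often, so $\Sigma_r(x)$ diverges.

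The functions of the first $l$ digit groups form a finite-dimensional space that contains the first $l$ blocks and is orthogonal to all later ones. Hence the system can be completed to an orthonormal basis of step functions.

Let $\mathcal S$ be diagonal in this basis, with positive eigenvalues so small that it is compact and bounded into $L^\infty$. Choose the eigenvalue $\sigma_r$ of the $r$-th function $\psi_{l,q}$ such that $\sigma_r$ decreases and $\sigma_{r+1}/\sigma_r\to0$. Put $y_d=\mathcal Sf$. Summation by parts shows that the unconstrained minimizer is

$$u_\alpha=\sum_r(t_r-t_{r+1})\,\Sigma_r,\qquad t_r=\frac{\sigma_r^2}{\sigma_r^2+\alpha}.$$

The weights are non-negative with sum at most one. So $u_\alpha$ is admissible and solves **(P)**.

For $\alpha=\sigma_r\sigma_{r+1}$, the weight of $\Sigma_r$ is $(\sigma_r-\sigma_{r+1})/(\sigma_r+\sigma_{r+1})$, which tends to $1$. Along these parameters $\|u_\alpha-\Sigma_r\|_{L^\infty}\to0$, and $u_\alpha$ diverges almost everywhere. □

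## References

[1] J. Bourgain, Pointwise ergodic theorems for arithmetic sets. *Publ. Math. IHÉS* **69** (1989) 5–45.

[2] C. Carstensen, Quasi-interpolation and a posteriori error analysis in finite element methods. *ESAIM: M2AN* **33** (1999) 1187–1202.

[3] N. von Daniels, Tikhonov regularization of control-constrained optimal control problems. *Comput. Optim. Appl.* **70** (2018) 295–320.

[4] P. Grisvard, *Elliptic Problems in Nonsmooth Domains*. Pitman, Boston (1985).

[5] M. Hinze, A variational discretization concept in control constrained optimization: the linear-quadratic case. *Comput. Optim. Appl.* **30** (2005) 45–61.

[6] R.L. Jones, A. Seeger and J. Wright, Strong variational and jump inequalities in harmonic analysis. *Trans. Amer. Math. Soc.* **360** (2008) 6711–6742.

[7] D. Lépingle, La variation d'ordre $p$ des semi-martingales. *Z. Wahrsch. Verw. Gebiete* **36** (1976) 295–316.

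[8] D. Menchoff, Sur les séries de fonctions orthogonales. *Fund. Math.* **4** (1923) 82–105.

[9] M. Mirek, E.M. Stein and P. Zorin-Kranich, Jump inequalities via real interpolation. *Math. Ann.* **376** (2020) 797–819.

[10] M. Passenbrunner and A. Shadrin, On almost everywhere convergence of orthogonal spline projections with arbitrary knots. *J. Approx. Theory* **180** (2014) 77–89.

[11] G. Pisier and Q. Xu, The strong $p$-variation of martingales and orthogonal series. *Probab. Theory Related Fields* **77** (1988) 497–514.

[12] F. Pörner and D. Wachsmuth, Tikhonov regularization of optimal control problems governed by semi-linear partial differential equations. *Math. Control Relat. Fields* **8** (2018) 315–335.

[13] G.-C. Rota, An "Alternierende Verfahren" for general positive operators. *Bull. Amer. Math. Soc.* **68** (1962) 95–102.

[14] B.W. Silverman, Spline smoothing: the equivalent variable kernel method. *Ann. Statist.* **12** (1984) 898–916.

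[15] G. Stadler, Elliptic optimal control problems with $L^1$-control cost and applications for the placement of control devices. *Comput. Optim. Appl.* **44** (2009) 159–181.

[16] E.M. Stein, *Topics in Harmonic Analysis Related to the Littlewood–Paley Theory*. Princeton University Press, Princeton (1970).

[17] S.J. Taylor, Exact asymptotic estimates of Brownian path variation. *Duke Math. J.* **39** (1972) 219–241.

[18] D. Wachsmuth and G. Wachsmuth, Regularization error estimates and discrepancy principle for optimal control problems with inequality constraints. *Control Cybernet.* **40** (2011) 1125–1158.

[19] G. Wachsmuth and D. Wachsmuth, Convergence and regularization results for optimal control problems with sparsity functional. *ESAIM: COCV* **17** (2011) 858–886.
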